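# PALM: A Minimax-Optimal Forecaster for ARMA Processes with Application in Learning Kalman Filters of Unbounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how well a stationary Gaussian ARMA$(k,k)$ process can be forecast from one trajectory of length $n$. The autoregressive roots may be arbitrarily close to the unit circle, and the moving-average roots may lie on it. For $k\ge2$ and $n\ge512k$, the minimax Kullback–Leibler risk is of order $(k^2+k\log n)/n$. The minimax relative excess squared error has the same order once $n\ge Ck^5$, and the minimax cumulative log-loss regret is of order $k^2\log n$. The upper bounds come from a new forecaster, PALM, which competes with the best rational filter of order $k$ on every nondegenerate stationary Gaussian process. No mixing rate, condition number or filter memory enters the bounds. The forecaster runs in polynomial time for each fixed $k$.

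## 1 Introduction

Autoregressive moving average (ARMA) models are the standard description of a time series with a finite-dimensional hidden state. They are used throughout econometrics, signal processing and control, and they include the scalar output of every stationary linear Gaussian state-space model. When the parameters are known, the Kalman filter gives the optimal forecast. When they are not, classical asymptotics suggests that learning a model of order $k$ from $n$ observations inflates the forecast error by a factor $1+O(k/n)$.

That calculation is not uniform over models. An autoregressive root near the unit circle makes the process mix slowly. A moving-average root near the circle gives the optimal filter a long memory, and two roots that nearly cancel make the parameters hard to identify. Finite-sample analyses assume these cases away or pay for them in their constants. For example, the regret bound of Ghai et al. [7] grows with the memory of the Kalman filter, and they leave open the case of a marginally stable filter. For finite-state hidden Markov models, Han, Jiang and Wu [11] found the minimax prediction risk with no assumption of this kind. To our knowledge, the corresponding risk for Gaussian ARMA models has not been determined.

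We determine it here. The results are as follows:

- **(a)** We construct PALM, a *prefiltered autoregressive leverage mixture*. On every nondegenerate stationary Gaussian process, its expected log-loss exceeds that of the best rational filter of order $k$ by $O((k^2+k\log n)/n)$.
- **(b)** We prove that both terms are necessary for ARMA$(k,k)$ processes. Clustered autoregressive roots cause the term $k^2$, and nearly cancelling roots at unknown frequencies cause the term $k\log n$.
- **(c)** We turn PALM into a point forecaster whose expected squared error has the same optimal rate for $n\ge Ck^5$.
- **(d)** We show that the minimax cumulative log-loss regret against the Kalman filter is of order $k^2\log n$.

In particular, (c) and (d) answer the question of [7] for expected regret in stationary scalar-output systems without inputs.

Section 2 states the problem and reviews earlier work. Section 3 develops PALM, and Section 4 applies it to ARMA models. All proofs are in Appendix A.

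#### Notation

Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line. The backshift operator is $B$, so a polynomial $F(z)=\sum_iF_iz^i$ acts by $F(B)X_t=\sum_iF_iX_{t-i}$. All processes are real and centered. A Gaussian process is *nondegenerate* if all its finite-dimensional covariance matrices are nonsingular.

## 2 Background

### 2.1 ARMA Models and Forecasting Risk

Let $\mathcal A_k$ be the class of stationary solutions of
$$a(B)X_t=b(B)W_t .$$
Here the $W_t$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$, and $a,b$ are real polynomials of degree at most $k$ with $a(0)=b(0)=1$. The polynomial $a$ has no zero in $|z|\le1$, and $b$ has no zero in $|z|<1$. By the Fejér–Riesz theorem, $\mathcal A_k$ contains the law of every nonzero scalar output of a stationary, stable Gaussian state-space model with $k$ hidden coordinates.

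Given $X_1,\dots,X_n$, the value $X_{n+1}$ has a law $N(\bar X_{n+1},s_n^2)$ with $s_n\ge\sigma$. A forecaster sees $X_1,\dots,X_n$ and outputs a density $Q$ or a number $\hat X$. The minimax risks are
$$\mathcal R_{\rm KL}(n,k)=\inf_Q\sup_{\mathcal A_k}\mathbb E\,{\rm KL}\big(N(\bar X_{n+1},s_n^2)\,\|\,Q\big),\qquad 
\mathcal R_{\rm sq}(n,k)=\inf_{\hat X}\sup_{\mathcal A_k}\frac{\mathbb E(\hat X-\bar X_{n+1})^2}{\sigma^2}.$$

For an arbitrary stationary process with spectral measure $\mu$, the error of the best rational filter of order $k$ is
$$\sigma_k^2=\inf_{a,b}\int_{|z|=1}|a(z)/b(z)|^2\,d\mu(z).$$
The infimum is over real $a,b$ of degree at most $k$ with $a(0)=b(0)=1$ and $b\ne0$ in $|z|<1$. The integrand is taken to be infinite where $b$ vanishes. Processes in $\mathcal A_k$ are nondegenerate and have $\sigma_k\le\sigma$.

### 2.2 Leverage Scores of a New Observation

Consider a design with rows $\mathbf x_1,\dots,\mathbf x_N$ and nonsingular Gram matrix $\mathbf G$. The *leverage score* of a new row $\mathbf x$ is
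$$\lambda=\mathbf x^\top\mathbf G^{-1}\mathbf x=\sup_{\mathbf w\neq0}\frac{(\mathbf w^\top\mathbf x)^2}{\sum_{t\le N}(\mathbf w^\top\mathbf x_t)^2}=\frac{\det(\mathbf G+\mathbf x\mathbf x^\top)}{\det\mathbf G}-1 .$$
Suppose that least squares on the first $N$ rows has residual sum of squares $R>0$ and forecasts $\hat y$ for the new response $y$. Let $R'$ be the residual sum of squares after the new row is included. Let $\lambda^+$ be the score of the new row when the response is appended to the design as a column. Then
$$R'=R+\frac{(y-\hat y)^2}{1+\lambda},\qquad 1+\lambda^+=(1+\lambda)\frac{R'}{R}.\tag{1}$$
The first identity is the recursive least-squares update. The second is the last-row case of the column recursion of Eshragh et al. [5, Theorem 1]. It holds because appending a column multiplies the Gram determinant by that column's residual sum of squares.

All our designs have columns $F_i(B)X_t$, where $F_1,\dots,F_d$ are linearly independent polynomials and $X$ is nondegenerate. With at least $d$ rows, such a design has full rank almost surely. Indeed, its top $d\times d$ minor is a polynomial in the data. This polynomial is nonzero at the sequence $\sum_{j\le d}z_j^{-t}$ whenever the nonzero reals $z_j$ make $(F_i(z_j))$ invertible.

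We also need one classical result about polynomials.

**Theorem 1 (Halász [9]; see also [15]).** *For every integer $m\ge1$ there is a polynomial $H_m$ of degree at most $m$ with $H_m(0)=1$, $H_m(1)=0$ and $|H_m(z)|\le e^{2/m}$ for $|z|\le1$.*

Averaging $H_m(z)$ with $\overline{H_m(\bar z)}$ preserves these properties, so we take $H_m$ to have real coefficients.

### 2.3 Related Work

Approximating an ARMA model by a long autoregression goes back to Durbin [3]. Goldenshluger and Zeevi [8] give nonasymptotic bounds for autoregressive approximation under exponential decay of the coefficients. Ing and Wei [13] study order selection for forecasting the observed trajectory. For integrated processes, Ing, Sin and Yu [12] find a term in the least-squares forecast error that is quadratic in the order of integration. Rissanen's cumulative cost of $\frac12\log n$ per parameter [19] concerns almost every fixed ARMA model. Theorem 7 shows that the worst case is larger by a factor of order $k$.

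Tsiamis and Pappas [21] and Ghai et al. [7] obtain polylogarithmic regret against the Kalman filter, with bounds that depend on the decay of the filter. They allow nonstationary state dynamics, which we do not. Rashidinejad, Jiao and Russell [18] allow long memory when the filter has real eigenvalues. For misspecified regression, Ziemann et al. [24] obtain sharp rates after a burn-in that depends on mixing coefficients.

The closest results in form are those of Han, Jana and Wu [10] for Markov chains and of Han, Jiang and Wu [11] for hidden Markov and renewal processes; see also Chen and Ma [2]. Like them, we use the averaging argument of Yang and Barron [22]. Their redundancy bounds for finite-state and renewal models do not cover a real-valued state whose scale can exceed that of the innovations by any factor.

Several other ingredients have precedents. Endpoint inequalities for exponential sums belong to Turán's power-sum theory [9], and Erdélyi, Musco and Musco [4] use such inequalities to bound leverage scores. Leverage-adjusted predictive densities appear in [17] for independent data, and linearly increasing weights remove a logarithm in [14]. Lemma 3 is Vitushkin's covering argument [23], with attention to its dependence on the dimension. Section A.5 uses a self-normalized martingale as in [1]. A logarithmic cost for unknown frequencies is known in line-spectrum denoising [20].

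## 3 PALM: Theoretical Results

The forecaster rests on two facts. The next observation of a stationary Gaussian process has small leverage, whatever the spectrum. Moreover, every moving-average polynomial can be compensated by one member of a fixed finite family of prefilters.

### 3.1 A Spectrum-Free Bound on Leverage Scores

For a linear space $\mathcal F$ of real polynomials, define
$$\lambda_N(\mathcal F)=\sup_{F\in\mathcal F\setminus\{0\}}\frac{(F(B)X_{N+1})^2}{\sum_{t=1}^N(F(B)X_t)^2}.$$

**Theorem 2 (Leverage of the Next Observation).** *Let $X$ be a nondegenerate stationary Gaussian process, let $\dim\mathcal F=d\ge1$, and let $K,N$ be integers with $2d\le K\le N$. For every $s\ge1$,*
$$\Pr\Big(\lambda_N(\mathcal F)>Cs\big(e^{8K^2/N}-1\big)\Big)\le s^{-K/16}.$$

The empirical Gram matrix need not be close to its expectation here, so the proof does not use matrix concentration.

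### 3.2 A Finite Family of Prefilters

**Definition 1 (Prefilters).** Let $\Theta$ be the set of tuples $\boldsymbol\rho=(\rho_1,\dots,\rho_k)$ such that $|\rho_j|\le1$, the real and imaginary parts of each $\rho_j$ are integer multiples of $n^{-2}$, and the multiset $\{\rho_j\}$ is closed under conjugation. With $G_m(z)=H_m(z)/(1-z)$, put
$$r_{\boldsymbol\rho,m}(z)=\prod_{j=1}^kG_m(\rho_jz).$$

Each $r_{\boldsymbol\rho,m}$ is a real polynomial of degree at most $k(m-1)$ with constant term one. Also, $|\Theta|\le(2n^2+1)^{2k}$.

**Theorem 3 (Domination of Rational Filters).** *Let $b$ be a real polynomial of degree at most $k$ with $b(0)=1$ and no zero in $|z|<1$. There is $\boldsymbol\rho\in\Theta$ such that*
$$|r_{\boldsymbol\rho,m}(z)\,b(z)|\le e^{4k/m}\qquad\text{for all }|z|\le1\text{ and }1\le m\le n.$$

Thus $|a\,r_{\boldsymbol\rho,m}|\le e^{4k/m}|a/b|$ on the whole circle. The prefilter need not approximate $1/b$, which may be unbounded. Since the inequality is pointwise, it can be integrated against any spectral measure.

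### 3.3 The PALM Algorithm

**Definition 2 (Autoregressive Density).** Fix $d\ge1$, $N_0=32(d+1)$ and $N_1\ge2N_0$. Put $\Omega_N=\sum_{s=N_0}^Ns$ and $\nu_N=\Omega_N/(N+1)$. For $N_0\le N<N_1$, regress each of the $N$ latest values of a series on its $d$ predecessors, with weights $1,\dots,N$ from oldest to newest. Let $\hat y_N$ be the forecast and $R_N$ the weighted residual sum of squares. Let $\ell_N$ be the leverage score of the next row when that row has weight $N+1$. Define the Student density
$$g_N(y)=\frac{1}{{\rm Beta}(\frac12,\frac{\nu_N}2)}\sqrt{\frac{N+1}{(1+\ell_N)R_N}}\left(1+\frac{(N+1)(y-\hat y_N)^2}{(1+\ell_N)R_N}\right)^{-(\nu_N+1)/2}.$$
The *autoregressive density* $g$ is the average of the $g_N$ with weights proportional to $N+1$.

> **Algorithm 1: PALM**
>
> **Input:** $X_1,\dots,X_n$ and an order $k$ with $1\le k\le n/512$.
>
> *Step 1.* Set $m=\lfloor n/(8k)\rfloor$, $N_1=\lfloor n/4\rfloor$ and $T=\lfloor n/2\rfloor$.
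>
> *Step 2.* For each $\boldsymbol\rho\in\Theta$, form $Y_t=r_{\boldsymbol\rho,m}(B)X_t$.
>
> *Step 3.* For $n-T+2\le t\le n+1$, compute the density of Definition 2 for $Y_t$, with $d=k$. Shift it by the known quantity $X_t-Y_t$ to obtain a density $g_{\boldsymbol\rho,t}$ for $X_t$.
>
> *Step 4.* For $0\le s<T$, let $Q_s$ be the mixture of the $g_{\boldsymbol\rho,n+1}$ with weights proportional to $\prod_{t=n-s+1}^ng_{\boldsymbol\rho,t}(X_t)$.
>
> **Output:** $Q=T^{-1}\sum_{s<T}Q_s$.

Each $g_{\boldsymbol\rho,t}$ depends on at most $N_1+km\le n/2$ preceding observations, so the algorithm uses only the available data.

**Theorem 4 (Oracle Inequality for Rational Filters).** *For every nondegenerate stationary Gaussian process and $n\ge512k$, the output of PALM satisfies*
$$\mathbb E[-\log Q(X_{n+1})]\le\frac12\log(2\pi e\,\sigma_k^2)+C\,\frac{k^2+k\log n}{n}.$$

The order need not be known. One can mix over all pairs $(k,\boldsymbol\rho)$ in Step 4, giving equal prior mass to each $k\le n/512$. This adds $\log n$ to $\log|\Theta|$ in the proof, so the bound then holds for all these $k$ at once.

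## 4 Application of PALM in Forecasting ARMA Processes

### 4.1 The Minimax Risk

**Theorem 5 (Lower Bounds).** *For $k\ge2$ and $n\ge512k$, both $\mathcal R_{\rm KL}(n,k)$ and $\mathcal R_{\rm sq}(n,k)$ are at least $c\,(k^2+k\log n)/n$.*

The Kullback–Leibler risk of $Q$ equals $\mathbb E[-\log Q(X_{n+1})]-\frac12\log(2\pi es_n^2)$, and $\sigma_k\le\sigma\le s_n$ on $\mathcal A_k$. Theorems 4 and 5 therefore give our main result.

**Corollary 1 (Minimax Kullback–Leibler Risk).** *For $k\ge2$ and $n\ge512k$,*
$$c\,\frac{k^2+k\log n}{n}\le\mathcal R_{\rm KL}(n,k)\le C\,\frac{k^2+k\log n}{n}.$$

### 4.2 Point Forecasts

Small log-loss does not exclude rare, very large errors in the median of $Q$. We control them by clipping the median to an interval obtained by least squares.

> **Algorithm 2: Clipped PALM**
>
> **Input:** As in Algorithm 1, with the same $m$ and $T$. Let $I=\{n-T+1,\dots,n\}$.
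>
> *Step 1.* Let $\hat F$ minimize $\sum_{t\in I}(F(B)X_t)^2$ over $F=a'r_{\boldsymbol\rho,m}$, where $\boldsymbol\rho\in\Theta$ and $a'$ is real with $\deg a'\le k$ and $a'(0)=1$. Write the minimum as $T\hat\sigma^2$.
>
> *Step 2.* Set $\tilde X=(1-\hat F(B))X_{n+1}$, which depends only on $X_1,\dots,X_n$.
>
> **Output:** The point $\hat X$ of $[\tilde X-\hat\sigma,\tilde X+\hat\sigma]$ nearest to the median of the PALM density $Q$.

**Theorem 6 (Minimax Squared Error).** *For $n\ge Ck^5$ and every process in $\mathcal A_k$,*
$$\mathbb E(X_{n+1}-\hat X)^2\le\sigma^2\Big(1+C\,\frac{k^2+k\log n}{n}\Big).$$
*Consequently, $\mathcal R_{\rm sq}(n,k)$ is of order $(k^2+k\log n)/n$ for $k\ge2$ and $n\ge Ck^5$.*

We do not know whether this upper bound holds for all $n\ge Ck^2$.

### 4.3 Cumulative Regret

**Theorem 7 (Minimax Regret).** *Let $k\ge2$ and $n\ge(512k)^2$. With each $Q^{(t)}$ computed from $X_1,\dots,X_t$,*
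$$ck^2\log n\le\inf_{(Q^{(t)})}\sup_{\mathcal A_k}\sum_{t=512k}^{n}\mathbb E\,{\rm KL}\big(N(\bar X_{t+1},s_t^2)\,\|\,Q^{(t)}\big)\le Ck^2\log n.$$

**Remark 1 (Computational Complexity).** PALM solves $n^{O(k)}$ least-squares problems. We leave open whether the optimal rate is attainable in time polynomial in both $n$ and $k$. A slower rate is. For $n\ge Ck$, apply Definition 2 directly to $X$ with $d=km$, $m=\lceil(n/k)^{1/3}\rceil$ and $N_1=\lfloor n/2\rfloor$. By Theorem 3 and Lemma 4 below, the excess log-loss over $\frac12\log(2\pi e\sigma_k^2)$ is at most $4k/m+Ck^2m^2/n\le C(k^4/n)^{1/3}$.

## A Technical Lemmas and Proofs

### A.1 Proof of Theorem 2 (Leverage of the Next Observation)

Lemma 1 treats independent copies of one filtered series. Lemmas 2 and 3 extend the bound to all filters in $\mathcal F$ at once. Throughout, $\gamma=2(e^{8K^2/N}-1)$.

**Lemma 1.** *Let $u$ be a nondegenerate stationary Gaussian process, and let $N\ge K$. Let the columns of $\mathbf U\in\mathbb R^{N\times K}$ be independent copies of $(u_1,\dots,u_N)$, and let $\mathbf y\in\mathbb R^K$ hold the corresponding copies of $u_{N+1}$. With probability at least $1/(2(K+1)(K+2))$,*
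$$(\mathbf y^\top\mathbf v)^2\le\gamma\|\mathbf U\mathbf v\|^2\quad\text{for all }\mathbf v\in\mathbb R^K.$$

*Proof.* For $z_1,\dots,z_K$ on the unit circle, let $\mathbf V_N=(z_j^t)_{t\le N,\,j\le K}$. With $m=\lfloor N/K\rfloor\ge N/(2K)$, put $P(z)=\prod_jH_m(z_jz)$. This polynomial has degree at most $N$, has constant term one, and vanishes at every $1/z_j$. Hence
$$z_j^{N+1}=-\sum_{i=1}^NP_iz_j^{N+1-i}.$$
By Parseval's identity, $\sum_{i\ge1}|P_i|^2\le e^{4K/m}-1\le\gamma/2$. So the last row of $\mathbf V_{N+1}$ is a combination of the earlier rows with coefficients of squared norm at most $\gamma/2$. It follows that
$$\det(\mathbf V_{N+1}^*\mathbf V_{N+1})\le(1+\gamma/2)\det(\mathbf V_N^*\mathbf V_N).\tag{2}$$

Let $D=\det(\mathbf U^\top\mathbf U)$ and $D'=\det(\mathbf U^\top\mathbf U+\mathbf y\mathbf y^\top)$. By Cauchy–Binet, $D=\sum_{|S|=K}\det(\mathbf U_S)^2$. Each term is distributed as $\det\boldsymbol\Sigma_S$ times a product of independent $\chi^2_1,\dots,\chi^2_K$ variables, where $\boldsymbol\Sigma_S$ is the covariance of $(u_t)_{t\in S}$. This product has mean $K!$ and second moment $(K!)^2(K+1)(K+2)/2$. Minkowski's inequality gives
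$$\mathbb ED^2\le\tfrac12(K+1)(K+2)(\mathbb ED)^2.\tag{3}$$
If $\mu_u$ is the spectral measure of $u$, Andréief's identity and Cauchy–Binet give
$$\mathbb ED=K!\sum_S\det\boldsymbol\Sigma_S=\int\det(\mathbf V_N^*\mathbf V_N)\,d\mu_u^{\otimes K}.$$
The same formula holds for $D'$ with $N+1$ rows. By (2), $\mathbb E(D'-D)\le(\gamma/2)\mathbb ED$.

Since $D>0$ almost surely, the event in the lemma is $E=\{D'-D\le\gamma D\}$. We have $\mathbb E[D1_{E^c}]\le\mathbb E(D'-D)/\gamma\le\mathbb ED/2$, so $\mathbb E[D1_E]\ge\mathbb ED/2$. Cauchy–Schwarz and (3) finish the proof. ∎

**Lemma 2.** *Let $0<\alpha\le1/2$. Suppose that a matrix $\mathbf A$, a vector $\mathbf y$ and a unit vector $\mathbf c$ satisfy*
$$\|\mathbf A\mathbf c\|<\alpha^2|\mathbf y^\top\mathbf c|,\qquad|\mathbf y^\top\mathbf v|\le\|\mathbf A\mathbf v\|\ \text{ for all }\mathbf v\perp\mathbf c.\tag{4}$$
*Then $\mathbf S=\mathbf y\mathbf y^\top-\alpha^{-2}\mathbf A^\top\mathbf A$ has a positive eigenvalue with a unit eigenvector $\mathbf c'$ such that $\|\mathbf c-\mathbf c'\|^2\le6\alpha$.*

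*Proof.* Let $\mathbf c'$ be a top unit eigenvector, with its sign chosen so that $\kappa=\mathbf c^\top\mathbf c'\ge0$. Then
$$(\mathbf y^\top\mathbf c')^2\ge\mathbf c'^\top\mathbf S\mathbf c'\ge\mathbf c^\top\mathbf S\mathbf c\ge(1-\alpha^2)(\mathbf y^\top\mathbf c)^2>0.$$
Write $L=|\mathbf y^\top\mathbf c'|$. The display gives $|\mathbf y^\top\mathbf c|\le(1+\alpha)L$ and $\|\mathbf A\mathbf c'\|\le\alpha L$. Applying (4) to $\mathbf v=\mathbf c'-\kappa\mathbf c$, we obtain
$$L-\kappa(1+\alpha)L\le|\mathbf y^\top\mathbf v|\le\alpha L+\alpha^2(1+\alpha)L\le2\alpha L.$$
Thus $\kappa\ge1-3\alpha$, and $\|\mathbf c-\mathbf c'\|^2=2-2\kappa\le6\alpha$. ∎

We use Milnor's bound [16]: a subset of $\mathbb R^{M+1}$ defined by polynomial equations of degree at most four has at most $4\cdot7^M$ connected components.

**Lemma 3.** *Let $Z\subset\mathbb R^M$ be the projection of such a set onto the first $M$ coordinates. Suppose that $Z$ is compact, has dimension less than $d\le M$, and lies in the ball of radius $\sqrt2$ about the origin. For $0<\delta\le1$, the set $Z$ contains a $\delta$-net of size at most $C^M\delta^{-d}$.*

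*Proof.* Take a cubic grid of spacing $\delta/\sqrt M$. A *flat of codimension $j$* is obtained by fixing $j$ coordinates at grid values. Every projection of $Z$ onto $d$ coordinates has measure zero. We may therefore translate the grid so that no flat of codimension $d$ meets $Z$.

For every flat of codimension $0\le j<d$, choose one point in each component of its intersection with $Z$. To see that these points form a $\delta$-net, take a closed grid cube that meets $Z$, and a face of least dimension that meets $Z$. The relative boundary of this face misses $Z$. Hence the face contains a whole component of the intersection of $Z$ with its flat. The cube, whose diameter is $\delta$, therefore contains a chosen point.

Fix a set of $j$ coordinates. The corresponding flats that meet $Z$ are indexed by points $\mathbf v$ of a translate of $\mathbb Z^j$ with $\delta^2\|\mathbf v\|^2\le2M$. Their number is at most
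$$\sum_{\mathbf v}e^{2M-\delta^2\|\mathbf v\|^2}\le e^{2M}(1+\sqrt\pi/\delta)^j\le e^{2M}(3/\delta)^d.$$
There are at most $2^M$ coordinate sets, and each flat contributes at most $4\cdot7^M$ points. ∎

#### Proof of Theorem 2

Fix a basis of $\mathcal F$, and let $F_{\mathbf w}$ have coordinates $\mathbf w\in\mathbb R^d$. Take independent copies $X^{(0)},\dots,X^{(K)}$ of $X$. Let $\mathbf A_{\mathbf w}$ be the $N\times(K+1)$ matrix with entries $\sqrt\gamma\,F_{\mathbf w}(B)X^{(j)}_t$, and let $\mathbf y_{\mathbf w}$ have entries $F_{\mathbf w}(B)X^{(j)}_{N+1}$. Both are linear in $\mathbf w$.

Fix $0<\alpha\le1/16$. Call a unit vector $\mathbf c\in\mathbb R^{K+1}$ *exceptional* if (4) holds with $(\mathbf A_{\mathbf w},\mathbf y_{\mathbf w})$ for some unit $\mathbf w$.

Suppose that $\lambda_N(\mathcal F)>\alpha^{-4}\gamma$ for the copy $X^{(0)}$. We can then choose a unit $\mathbf w$, measurably in $X^{(0)}$, for which the first condition in (4) holds at the coordinate vector $\mathbf e_0$. The second condition involves only the other $K$ copies, so Lemma 1 applies conditionally on $X^{(0)}$. Hence
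$$\Pr(\lambda_N(\mathcal F)>\alpha^{-4}\gamma)\le2(K+1)(K+2)\Pr(\mathbf e_0\text{ is exceptional}).\tag{5}$$
Orthogonal transformations of the $K+1$ copies preserve their joint law. The last probability is therefore the expected uniform measure of the exceptional set on the sphere.

We bound this measure for every realization. Let $\mathbf S_{\mathbf w}$ be the matrix of Lemma 2. For $\eta>0$, put
$$Z_\eta=\{(\mathbf w,\mathbf c'):\ \|\mathbf w\|=\|\mathbf c'\|=1,\ \ \mathbf S_{\mathbf w}\mathbf c'\text{ is parallel to }\mathbf c',\ \ \mathbf c'^\top\mathbf S_{\mathbf w}\mathbf c'\ge\eta\}.$$
Since $\mathbf S_{\mathbf w}\preceq\mathbf y_{\mathbf w}\mathbf y_{\mathbf w}^\top$, this matrix has at most one positive eigenvalue, counted with multiplicity. Each $\mathbf w$ thus occurs with at most two vectors $\mathbf c'$, and $\dim Z_\eta\le d-1$. Parallelism is the vanishing of $2\times2$ minors, which have degree four. The inequality becomes an equation of degree four after we introduce a squared slack variable. So Lemma 3 applies with $M=d+K+1\le2K$ and $\delta=\sqrt\alpha$.

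The unit vectors within $\sqrt{6\alpha}$ of some $\mathbf c'$ occurring in $Z_\eta$ are therefore covered by $C^K\alpha^{-d/2}$ spherical caps of Euclidean radius $4\sqrt\alpha\le1$. Each cap has measure at most $(4\sqrt\alpha)^K$. Letting $\eta\downarrow0$ and using Lemma 2, we find that the exceptional set has measure at most $C^K\alpha^{(K-d)/2}\le C^K\alpha^{K/4}$.

Insert this into (5) and take $\alpha^{-4}=C's$ for a sufficiently large absolute constant $C'$. ∎

### A.2 Proof of Theorem 3 (Domination of Rational Filters)

Write $b(z)=\prod_{j=1}^k(1-\beta_jz)$ with $|\beta_j|\le1$, allowing $\beta_j=0$. Obtain $\rho_j$ by rounding the real and imaginary parts of $\beta_j$ toward zero to multiples of $n^{-2}$. Then $\boldsymbol\rho\in\Theta$ and $|\rho_j-\beta_j|\le\sqrt2/m^2$ for every $m\le n$.

Bernstein's inequality gives $|H_m'|\le me^{2/m}$ on the unit disc. Since $H_m(1)=0$, the same bound holds for $|G_m|$. For $|z|\le1$, therefore,
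$$|G_m(\rho_jz)(1-\beta_jz)|\le|H_m(\rho_jz)|+|\rho_j-\beta_j|\,|G_m(\rho_jz)|\le e^{2/m}(1+\sqrt2/m)\le e^{4/m}.$$
Multiplying over $j$ proves the theorem. ∎

### A.3 Proof of Theorem 4 (Oracle Inequality for Rational Filters)

**Lemma 4.** *Let $Y$ be a nondegenerate stationary Gaussian process. Let $v$ be the minimum of $\mathbb E(a(B)Y_t)^2$ over real $a$ with $\deg a\le d$ and $a(0)=1$. The density $g$ of Definition 2 satisfies*
$$\mathbb E[-\log g(Y_t)]\le\tfrac12\log(2\pi ev)+Cd^2/N_1.$$

*Proof.* By stationarity, we may compute the expected loss of $g_N$ by fitting rows $1,\dots,N$ and forecasting $Y_{N+1}$. Row $s$ then has weight $s$ in every fit. The logarithms below are integrable, because their arguments are ratios of nonzero polynomials in a nondegenerate Gaussian vector.

The last $\lceil N/2\rceil$ rows have weight at least $(N+1)/2$. So the score of row $N+1$, with the response appended as a column, is at most twice an unweighted score based on $\lceil N/2\rceil$ rows. By Theorem 2 with $K=16(d+1)\ge32$, its mean is at most $C(e^{Cd^2/N}-1)$. Apply (1) to the rows scaled by the square roots of their weights. Jensen's inequality then gives
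$$\mathbb E\log(1+\ell_N)+\mathbb E\log\frac{R_{N+1}}{R_N}\le\frac{Cd^2}{N}\qquad(N\ge N_0).\tag{6}$$
Both terms on the left are nonnegative.

Put $\varphi_N=\mathbb E\log(R_N/\Omega_N)$. By (1), the last bracket in the definition of $g_N(Y_{N+1})$ equals $R_{N+1}/R_N$. Also, $\Omega_N=(N+1)\nu_N$ and $\Omega_{N+1}=(N+1)(\nu_N+1)$. Hence
$$\mathbb E[-\log g_N(Y_{N+1})]=\psi(\nu_N)+\tfrac12\mathbb E\log(1+\ell_N)+\frac{\Omega_{N+1}\varphi_{N+1}-\Omega_N\varphi_N}{2(N+1)},\tag{7}$$
where
$$\psi(\nu)=\log{\rm Beta}(\tfrac12,\tfrac\nu2)+\tfrac12\log\nu+\tfrac{\nu+1}2\log(1+\tfrac1\nu).$$
Stirling's formula gives $\psi(\nu)\le\frac12\log(2\pi e)+C/\nu$ for $\nu\ge\frac12$. Moreover, $\nu_N\ge(N-N_0+1)/2$, so $(N+1)/\nu_N\le2(N_0+1)$.

Let $\Omega=\Omega_{N_1}-N_0=\sum_{N=N_0}^{N_1-1}(N+1)\ge N_1^2/4$. Multiply (7) by $N+1$ and sum over $N$. Convexity of $-\log$ and (6) give
$$\Omega\,\mathbb E[-\log g(Y_t)]\le\frac\Omega2\big(\log(2\pi e)+\varphi_{N_1}\big)+\frac{N_0}2(\varphi_{N_1}-\varphi_{N_0})+Cd^2N_1.$$
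By (6) again, $\varphi_{N_1}-\varphi_{N_0}\le\mathbb E\log(R_{N_1}/R_{N_0})\le Cd^2N_1/N_0$. Comparing least squares with the optimal $a$ gives $\mathbb ER_{N_1}\le v\sum_{s\le N_1}s$, so $\varphi_{N_1}\le\log v+4N_0^2/N_1^2$. Dividing by $\Omega$ completes the proof. ∎

#### Proof of Theorem 4

Fix $a,b$ as in the definition of $\sigma_k^2$, and take $\boldsymbol\rho$ from Theorem 3. The process $Y=r_{\boldsymbol\rho,m}(B)X$ is stationary, Gaussian and nondegenerate, and
$$\mathbb E(a(B)Y_t)^2\le e^{8k/m}\int|a/b|^2d\mu.$$
Since $m\ge n/(16k)$ and $N_1\ge64(k+1)$, Lemma 4 gives
$$\mathbb E[-\log g_{\boldsymbol\rho,t}(X_t)]\le\tfrac12\log\Big(2\pi e\int|a/b|^2d\mu\Big)+\frac{Ck^2}n.\tag{8}$$

Define the densities $g_{\boldsymbol\rho',t}$ for all $t\in\mathbb Z$ by the same rule. By stationarity, $Q_s(X_{n+1})$ has the law of $M_{s+1}/M_s$, where
$$M_s=|\Theta|^{-1}\sum_{\boldsymbol\rho'\in\Theta}\prod_{t=1}^sg_{\boldsymbol\rho',t}(X_t).$$
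Convexity and telescoping now give
$$\mathbb E[-\log Q(X_{n+1})]\le\frac{\mathbb E[-\log M_T]}T\le\mathbb E[-\log g_{\boldsymbol\rho,1}(X_1)]+\frac{\log|\Theta|}T.$$
Use (8) and $\log|\Theta|\le Ck\log n$, and take the infimum over $a,b$. ∎

### A.4 Proof of Theorem 5 (Lower Bounds)

We bound each minimax risk by a Bayes risk, computed in a limiting experiment.

**Lemma 5.** *Let $h$ have a fixed prior $\pi$. Suppose that, for each $h$, the covariance of a centered Gaussian vector $(O,Z)$ converges to a nonsingular limit. Consider forecasting the scalar $Z$ from $O$, under either Kullback–Leibler loss or squared distance to the conditional mean. The lower limit of the Bayes risks is at least the Bayes risk of the limiting model.*

*Proof.* Write $f_h$ for densities given $h$, $f$ for their mixtures over $\pi$, and $\bar z_h(o)$ for the conditional mean. With $p=f_h(o,z)$ and $p'=f_h(o)f(o,z)/f(o)$, the two Bayes risks are
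$$\int\Big(p\log\frac p{p'}-p+p'\Big)\,do\,dz\,d\pi(h),\qquad\frac12\int(\bar z_h(o)-\bar z_{h'}(o))^2\,\frac{f_h(o)f_{h'}(o)}{f(o)}\,do\,d\pi(h)\,d\pi(h').$$
The functions $f_h$ and $\bar z_h$ converge pointwise. By Scheffé's lemma, the mixtures converge in $L^1$. Every subsequence therefore has a further subsequence along which they converge almost everywhere. Both integrands are nonnegative, so Fatou's lemma applies. ∎

**Lemma 6.** *Let $\phi_1,\dots,\phi_q$ be independent uniform phases. Consider the design with columns $\cos(\delta jt+\phi_j)$, $1\le j\le q$, on $N\ge q$ consecutive integers $t$. Let $\lambda(\delta)$ be the leverage score of the next row. Almost surely,*
$$\lim_{\delta\downarrow0}\log(1+\lambda(\delta))\ge\frac{q^2}{N+1/2}.$$

*Proof.* Taylor's formula gives
$$\cos(\delta jt+\phi_j)=\sum_{i=0}^{q-1}M_{ji}\frac{(\delta t)^i}{i!}+O(\delta^q),\qquad M_{ji}=j^i\cos(\phi_j+i\pi/2).$$
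Take $\phi_j=0$ for $j\le\lceil q/2\rceil$ and $\phi_j=\pi/2$ otherwise. Up to scaling and permutation, $\mathbf M$ then splits into two Vandermonde blocks in the numbers $j^2$. Thus $\det\mathbf M$ is a nonzero trigonometric polynomial in the phases, and $\mathbf M$ is invertible almost surely.

When it is, the column span contains $t^i+O(\delta)$ for every $i<q$. So $\lambda(\delta)$ converges to the score $\lambda_0$ of the design $1,t,\dots,t^{q-1}$.

The monic discrete Chebyshev polynomial of degree $i$ on $N$ consecutive integers has squared norm $\frac{(i!)^4}{(2i)!(2i+1)!}\prod_{l=-i}^i(N+l)$. The Gram determinant is the product of these squared norms. Therefore
$$\log(1+\lambda_0)=\sum_{i=0}^{q-1}\log\frac{N+1+i}{N-i}\ge\sum_{i=0}^{q-1}\frac{2i+1}{N+1/2}=\frac{q^2}{N+1/2},$$
where we used $\log\frac{1+x}{1-x}\ge2x$. ∎

#### Proof of Theorem 5

Put $q=\lfloor k/2\rfloor\ge k/3$.

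**Part 1: the term $k^2/n$.** Fix distinct $\omega_1,\dots,\omega_q\in(0,\pi)$, and let
$$P(z;\boldsymbol\omega)=\prod_{j=1}^q(1-2z\cos\omega_j+z^2).$$
Draw $\mathbf h\sim N(0,V\mathbf I_q)$. For $0<\eta<1$ and $\tau=\sqrt{1-\eta^2}$, take the process in $\mathcal A_k$ with $\sigma=1$, $b=1$ and $a(z)=P(\tau z;\boldsymbol\omega+\eta\mathbf h)$.

Change variables to $\boldsymbol\xi=\eta(X_1,\dots,X_{2q})$ and $Z_t=P(\tau B;\boldsymbol\omega)X_t$ for $2q<t\le n+1$. This map is triangular, invertible and independent of $\mathbf h$, and $Z_{n+1}-X_{n+1}$ depends only on the past. It therefore preserves both Bayes risks. We have
$$Z_t=W_t-\frac{P(\tau B;\boldsymbol\omega+\eta\mathbf h)-P(\tau B;\boldsymbol\omega)}{\eta}\,(\eta X_t).\tag{9}$$

Fix $\mathbf h$ and let $\eta\downarrow0$. The spectral density of $\eta X$ is $(1-\tau^2)/|a|^2$. Near each frequency $\pm\omega_j$, it is a Poisson kernel times a factor with a positive continuous limit. Away from these frequencies it tends uniformly to zero. Hence the covariances of $\eta X$ converge to those of a Gaussian process
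$$S_t=\sum_{j=1}^qA_j\cos(\omega_jt+\phi_j),$$
whose law does not depend on $\mathbf h$. Its amplitudes are positive almost surely, and its phases are independent and uniform. The vector $(S_1,\dots,S_{2q})$ is nondegenerate and determines $S$.

For $t>2q$, the noise $W_t$ is independent of $\boldsymbol\xi$. Also, $\eta X_t$ is a linear function of $\boldsymbol\xi$ and $\eta W_{2q+1},\dots,\eta W_t$ with convergent coefficients. By (9), the limiting experiment reveals $S$ and the responses
$$Z_t=W_t+\mathbf h^\top\mathbf x_t,\qquad\mathbf x_t(j)=-\partial_{\omega_j}P(B;\boldsymbol\omega)S_t.$$
The filter $\partial_{\omega_j}P$ annihilates every sinusoid except the $j$th, which it rescales and shifts. So $\mathbf x_t(j)=A_j'\cos(\omega_jt+\phi_j')$, with $A_j'>0$ and independent uniform $\phi'_j$.

This is a Gaussian linear model. The posterior variance of $\mathbf h^\top\mathbf x_{n+1}$ is
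$$\lambda^{V}=\mathbf x_{n+1}^\top\Big(V^{-1}\mathbf I+\sum_{t=2q+1}^n\mathbf x_t\mathbf x_t^\top\Big)^{-1}\mathbf x_{n+1}.$$
By Lemma 5, $\mathcal R_{\rm sq}\ge\mathbb E\lambda^V$ and $\mathcal R_{\rm KL}\ge\frac12\mathbb E\log(1+\lambda^V)$. As $V\uparrow\infty$, the quantity $\lambda^V$ increases to the leverage score, which does not depend on the amplitudes. Now take $\omega_j=\delta j$ and let $\delta\downarrow0$. Lemma 6 with $N=n-2q$ and Fatou's lemma give
$$\mathcal R_{\rm sq}\ge q^2/n,\qquad\mathcal R_{\rm KL}\ge q^2/(2n).\tag{10}$$

**Part 2: the logarithmic term.** Let $M=\lfloor(n-1)/(2q)\rfloor\ge500$. Choose $q$ disjoint blocks of $M$ integers in $[1,n/2)$, and draw $l_j$ uniformly from the $j$th block, independently over $j$. Put
$$A=\log M-1,\qquad\kappa=\frac A{1+A},\qquad\mathbf e_l(t)=\big(\cos(2\pi lt/n),\,\sin(2\pi lt/n)\big)^\top.$$
With unit white noise $W$ and independent $\mathbf g_j\sim N(0,\mathbf I_2)$, consider
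$$X_t=W_t+\sqrt{2A/n}\,\sum_{j=1}^q\mathbf g_j^\top\mathbf e_{l_j}(t).$$
Its variance is $1+2qA/n\le2$.

Multiply the lag-$s$ autocovariance of each sinusoid by $\tau^{|s|}$, where $0<\tau<1$. The resulting spectral density is a ratio of positive trigonometric polynomials of degree at most $2q$. The damped process thus lies in $\mathcal A_k$ and has $\sigma^2\le2$. Letting $\tau\uparrow1$ and applying Lemma 5, it suffices to bound the Bayes risks for the undamped process.

The Fourier coefficients $\mathbf Y_l=\sqrt{2/n}\sum_{t\le n}X_t\mathbf e_l(t)$ are independent given $(l_j)$. They are $N(0,(1+A)\mathbf I_2)$ at the chosen indices and $N(0,\mathbf I_2)$ elsewhere. With $U_l=\mathbf Y_l^\top\mathbf e_l(n+1)$,
$$\bar X_{n+1}=\kappa\sqrt{2/n}\sum_jU_{l_j},\qquad s_n^2=1+2q\kappa/n\in[1,2].$$
Under the posterior, the $l_j$ are independent, with probabilities $p_l\propto\exp(\kappa\|\mathbf Y_l\|^2/2)$ in each block.

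Changing the sign of any $\mathbf Y_l$ preserves both the law of the data and these probabilities. The cross terms in the expected posterior variance therefore vanish, and
$$\mathbb E\,{\rm Var}(U_{l_j}\mid X_1,\dots,X_n)=\mathbb E\sum_{l\in\text{block }j}p_l(1-p_l)U_l^2=\mathbb E\big[(1-p_{l_j})U_{l_j}^2\big].$$
On the event $\|\mathbf Y_{l_j}\|^2\le\log M$, we have $p_{l_j}\le M^{-1/2}\le\frac12$. Since $\mathbf Y_{l_j}/\sqrt{\log M}$ is standard Gaussian, the last expectation is at least $c\log M$. The Bayes squared risk is thus at least $cv$, where $v=q\log M/n\le1$.

For the Kullback–Leibler risk, draw a second index vector independently from the posterior. Let $\Delta$ be the difference of the two values of $\bar X_{n+1}$. Then $\mathbb E\Delta^2\ge cv$. Each value is marginally Gaussian with variance at most $2v$, so $\mathbb E\Delta^4\le Cv^2$. The Paley–Zygmund inequality gives $\mathbb E\min(\Delta^2,1)\ge cv$.

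The two conditional laws have squared Hellinger distance at least $c\min(\Delta^2,1)$. By the triangle inequality, this squared distance is at most twice the sum of their Kullback–Leibler divergences to any $Q$. Hence the Bayes Kullback–Leibler risk is also at least $cv$.

Finally, $k\log n\le Ck\log M+k^2$. Combining Part 2 with (10) proves the theorem. ∎

### A.5 Proof of Theorem 6 (Minimax Squared Error)

Both algorithms are equivariant under scaling, so assume $\sigma=1$. Write $\|\cdot\|_I$ for the Euclidean norm on the window $I$. Take $\boldsymbol\rho^*$ from Theorem 3 and put $F^*=a\,r_{\boldsymbol\rho^*,m}$. Then
$$e_t:=F^*(B)X_t=(r_{\boldsymbol\rho^*,m}b)(B)W_t=W_t+\beta_t,$$
where $\beta_t$ is a linear function of earlier noise and $\mathbb E\beta_t^2\le e^{8k/m}-1\le Ck^2/n$.

The quantity $X_{n+1}-e_{n+1}$ is a linear function of $X_1,\dots,X_n$. It follows that $1\le s_n^2\le1+Ck^2/n\le2$. It also follows that the Gaussian variable $\zeta=X_{n+1}-e_{n+1}-\bar X_{n+1}$ has variance $\mathbb Ee_{n+1}^2-s_n^2\le Ck^2/n$. With $u=(\hat F-F^*)(B)X$,
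$$\tilde X-\bar X_{n+1}=\zeta-u_{n+1}.\tag{11}$$

**Step 1: the fit on $I$.** Let $\mathcal F_{\boldsymbol\rho}$ consist of the polynomials with zero constant term in the span of $F^*$ and $z^ir_{\boldsymbol\rho,m}$, $0\le i\le k$. Its dimension is at most $k+1$, and $\hat F-F^*$ belongs to one of these spaces.

Number the rows of the window $1,\dots,T$. For fixed $\boldsymbol\rho$, let $\lambda_t$ be the leverage score of row $t+1$ relative to the first $t$ rows. Let $\Pi_t$ be the squared norm of the projection of the noise on those rows onto the column span. Optimality of $\hat F$ gives $\|u\|_I^2\le-2\langle u,W+\beta\rangle_I$, so
$$\|u\|_I\le2\max_{\boldsymbol\rho}\sqrt{\Pi_T}+2\|\beta\|_I,\qquad\|u\|_I\le2\|e\|_I.\tag{12}$$

Let $W$ now denote the noise in row $t+1$, and let $\hat W$ be its least-squares forecast. By (1),
$$\Pi_{t+1}-\Pi_t=W^2-\frac{(W-\hat W)^2}{1+\lambda_t}.$$
The filters have zero constant term, so $\hat W$ and $\lambda_t$ depend only on earlier noise. Consequently, $e^{(\Pi_{t+1}-\Pi_t)/2}(1+\lambda_t)^{-1/2}$ is the likelihood ratio of $N(\hat W,1+\lambda_t)$ to $N(0,1)$ at $W$. Its conditional mean is one.

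**Step 2: a good event.** Choose an integer $K\le Ck\log n$ with $K\ge\max(80,2k+2)$ and $|\Theta|e^{-K}\le n^{-5}$. Our assumption on $n$ gives $K^2\le T$. Let $\mathcal G$ be the event that the following hold:

1. $\lambda_t\le CK^2/t$ for all $\boldsymbol\rho$ and all $K^2\le t\le T$.
2. $\Pi_T-\Pi_{K^2}\le\sum_{t=K^2}^{T-1}\log(1+\lambda_t)+2K$ for all $\boldsymbol\rho$.
3. $W_t^2\le C\log n$ and $\beta_t^2\le Ck^2\log n/n$ for all $t\in I$, and $\zeta^2\le Ck^2\log n/n$.
4. $0.9\le\|W\|_I/\sqrt T\le1.1$.

Then $\Pr(\mathcal G^c)\le Cn^{-4}$ by a union bound. For item 1, use Theorem 2 with $s=e^{16}$. For item 2, apply Markov's inequality to the product of the likelihood ratios in Step 1. Items 3 and 4 are Gaussian tail bounds.

On $\mathcal G$ we have $\Pi_{K^2}\le CK^2\log n$, and hence $\Pi_T\le CK^2\log n$. By (12) and item 1 at $t=T$,
$$\|u\|_I^2\le CK^2\log n,\qquad u_{n+1}^2\le\frac{CK^4\log n}n\le\frac{Ck^4\log^5n}n.$$
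If the constant in $n\ge Ck^5$ is large enough, (11) gives $|\tilde X-\bar X_{n+1}|\le\frac12$. Likewise, $\hat\sigma=\|W+\beta+u\|_I/\sqrt T$ lies in $[\frac12,2]$.

**Step 3: the error on $\mathcal G$.** Let $x_Q$ be the median of $Q$. On $\mathcal G$, the clipping interval contains $\bar X_{n+1}$ and has length at most four. Thus $|\hat X-\bar X_{n+1}|\le\min(|x_Q-\bar X_{n+1}|,4)$.

Compare the probabilities that $Q$ and $N(\bar X_{n+1},s_n^2)$ give to $(-\infty,x_Q]$. Their total variation distance is at least $c\min(|x_Q-\bar X_{n+1}|,4)$. Pinsker's inequality and Theorem 4 give
$$\mathbb E\big[(\hat X-\bar X_{n+1})^21_{\mathcal G}\big]\le C(k^2+k\log n)/n.$$

**Step 4: the error off $\mathcal G$.** Let $\Lambda=\max_{\boldsymbol\rho}\lambda_T$. For $s\ge e^{16}$, Theorem 2 gives
$$\Pr(\Lambda>Cs)\le|\Theta|s^{-K/16}\le(e^{16}/s)^5,$$
so $\mathbb E\Lambda^4\le C$. By (11), (12) and $\hat\sigma\le\|e\|_I$,
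$$|\hat X-\bar X_{n+1}|\le|\zeta|+(1+2\sqrt\Lambda)\|e\|_I.$$
The right side has fourth moment at most $Cn^2$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $Cn\Pr(\mathcal G^c)^{1/2}\le C/n$.

Since $\mathbb E(X_{n+1}-\hat X)^2=s_n^2+\mathbb E(\hat X-\bar X_{n+1})^2$, the upper bound follows. Theorem 5 gives the matching lower bound on $\mathcal R_{\rm sq}$. ∎

### A.6 Proof of Theorem 7 (Minimax Regret)

Use the set $\Theta$ defined for the horizon $n$. For each $\boldsymbol\rho\in\Theta$, forecast $X_{t+1}$ by Steps 2 and 3 of Algorithm 1, with $m=\lfloor t/(8k)\rfloor$ and $N_1=\lfloor t/4\rfloor$. The tuple given by Theorem 3 works for all these values of $m$. By the argument for (8), its Kullback–Leibler risk at time $t$ is at most $Ck^2/t$. The sequential Bayes mixture with a uniform prior on $\Theta$ adds at most $\log|\Theta|\le Ck\log n$ to the total log-loss. Summing over $t$ proves the upper bound.

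The priors in Part 1 of the proof of Theorem 5 do not depend on the sample size. For a fixed prior, the cumulative Bayes risk is the sum of the one-step Bayes risks. Taking the same limits in this finite sum gives the lower bound
$$\sum_{t=512k}^n\frac{q^2}{2t}\ge\frac{q^2}2\log\frac n{512k}\ge\frac{q^2}4\log n,$$
where $q=\lfloor k/2\rfloor$. ∎
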